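# Neural network approximation with limited weights: a complete characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article characterizes the continuous activation functions for which single hidden layer networks remain universal approximators when their input-to-hidden weights and biases are confined to an arbitrary non-empty open set. The answer is the same in every input dimension. Approximation fails exactly when the activation function has finitely many analytic pieces that continue to the upper half-plane, grow at most polynomially, and have singularities that are piecewise constant multiples of its own. Every nowhere analytic activation function therefore works, as does the softsign, while $|t|^\alpha$ does not. Both directions of a conjecture of Stinchcombe (1999) are false, even for smooth, strictly increasing sigmoids. The possibility results extend to derivatives, multi-layer networks and infinite dimensional inputs.

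*Keywords:* Activation functions; Limited weights; Feedforward network approximation; Riemann–Hilbert problem

## 1. Introduction

Single hidden layer feedforward (SLFF) networks based on a continuous activation function $g$ approximate all continuous functions over compact sets if and only if $g$ is not a polynomial (Leshno et al., 1993). The usual proofs of such results send the input-to-hidden weights to zero or to infinity, or let the biases range over the whole line. None of this is possible when weights and biases must stay near prescribed values, as when they are fixed by hardware or drawn at random from a distribution with small support.

Stinchcombe (1999) calls networks dense *with limited weights* if every non-empty open set of weights and biases suffices for approximation. He proved that an analytic $g$ has this property exactly when it is not a polynomial. For smooth $g$, he conjectured that it holds exactly when $g$ is analytic off a nowhere dense set and is not a polynomial on any interval.

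This article solves the problem for every continuous $g$, and the answer differs from the conjectured one. Roughness turns out to help. If approximation fails on even one open set of weights, then $g$ must be analytic on certain intervals, and these analytic pieces must extend to the whole upper half-plane. The functions that fail form an explicitly described class, called *exceptional* here. Its simplest members are the functions with a polynomial piece.

The main step is a separation of variables. Suppose that a compactly supported function $\mu$ is orthogonal to all small translates and dilates of $g$. Then, near the diagonal, $\mu(x)g(t)$ is the imaginary part of a *finite* sum of products of holomorphic functions of $x$ and of $t$. Finiteness comes from computing the support of a determinant of convolutions in two ways.

Section 2 treats one dimension. Theorems 2.1 and 2.1′ give the characterization and its dual form, Theorem 2.2 gives simple sufficient conditions, Theorem 2.3 gives examples of failure, and Theorem 2.4 settles the conjecture. Section 3 treats many dimensions, where Theorem 3.2 localizes the characterization to a given input domain and a given nominal weight. Section 4 covers infinite dimensional inputs and many layers. Section 5 discusses earlier work, and Section 6 contains the proofs.

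## 2. Limited weights in one dimension

### 2.1. Definitions and notation

Throughout, $g:\mathbb R\to\mathbb R$ is continuous, and $A_g$ is the closed set of points at which $g$ is not real analytic. Denseness refers to uniform convergence over compact sets. Measures are finite and signed.

#### 2.1.1. SLFF networks and annihilators

For $\mathcal O\subset\mathbb R^{n+1}$, let $S^n_g(\mathcal O)$ be the span of the functions $x\mapsto g(w\cdot x+b)$ with $(w,b)\in\mathcal O$.

**Definition 2.1.** SLFF networks based on $g$ are **dense in $C(\mathbb R^n)$ with limited weights** if $S_g^n(\mathcal O)$ is dense in $C(\mathbb R^n)$ for every non-empty open $\mathcal O$.

**Definition 2.2.** An **annihilator** of $g$ is a compactly supported measure $\nu$ on $\mathbb R$ such that $\int g(wx+b)\,d\nu(x)=0$ for all $(w,b)$ in some neighborhood of $(1,0)$.

#### 2.1.2. Exceptional functions

Let $\mathbb H$ be the open upper half-plane. A holomorphic function $f$ on $\mathbb H$ **continues across** $E\subset\mathbb R$ if it extends holomorphically to a neighborhood of each point of $E$. It has **polynomial growth** if, for some $N$, $|f(z)|\le |z|^N$ whenever $z\in\mathbb H$ and $|z|$ is large. The Cauchy transform of $u\in L^2(\mathbb R)$ is

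$$\mathcal Cu(z)=\frac1\pi\int\frac{u(s)}{s-z}\,ds .$$

For real $u$, it continues across exactly those points at which $u$ is analytic, so it records the singularities of $u$.

**Definition 2.3.** Let $p\ge0$, let $x_0<\dots<x_p$, and put $\gamma=\mathcal C(g1_{[x_0-1,\,x_p+1]})$. The function $g$ is **exceptional with nodes** $x_0,\dots,x_p$ if for each $j$ there is a holomorphic function $f_j$ on $\mathbb H$ with the following properties.

* **(E1)** $f_j$ continues across $x_j$ and equals $g$ on a real neighborhood of $x_j$.
* **(E2)** $f_j$ continues across $(-\infty,x_0]$ and $[x_p,\infty)$. For $1\le l\le p$ there is a $c_{jl}\in\mathbb C$ such that $f_j-c_{jl}\gamma$ continues across $[x_{l-1},x_l]$.
* **(E3)** $f_j$ has polynomial growth.

It is **exceptional in** an open interval $I$ if this holds for some nodes in $I$, and **exceptional** if it is exceptional in $\mathbb R$.

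Given the nodes, the $f_j$ are determined by $g$, since they are the analytic continuations of its pieces. If $p=0$, reflection and Liouville's theorem show that the definition says that $g$ is a polynomial near $x_0$.

### 2.2. Results in one dimension

#### 2.2.1. Characterization

The main result is

**Theorem 2.1.** *SLFF networks based on a continuous $g$ are dense in $C(\mathbb R)$ with limited weights if and only if $g$ is not exceptional.*

It follows from the more precise dual version,

**Theorem 2.1′.** *A continuous $g$ has a non-zero annihilator supported in the open interval $I$ if and only if $g$ is exceptional in $I$.*

#### 2.2.2. Possibility and impossibility

It is usually easy to see that a given function is not exceptional.

**Theorem 2.2.** *SLFF networks based on $g$ are dense with limited weights in each of the following cases.*

*(a) $g$ is nowhere analytic.*

*(b) No analytic piece of $g$ extends to a holomorphic function on $\mathbb H$ that has polynomial growth and continues across $\mathbb R\setminus A_g$.*

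*(c) $g$ is not a polynomial on any interval, and every interval has a subinterval on which $g$ equals a quotient of two functions that are real analytic on all of $\mathbb R$.*

Part (c) contains the analytic case. It also covers the softsign $t/(1+|t|)$ and the c.d.f. of the Laplace distribution. Part (b) covers $\operatorname{sgn}(t)\log(1+|t|)$, whose pieces become singular at $\pm1\notin A_g$.

Polynomial pieces are not the only obstacle. Write $t_\pm=\max(\pm t,0)$.

**Theorem 2.3.** *If $t_1<\dots<t_p$ and the $\alpha_l$ are positive non-integers, then*

$$g(t)=\sum_{l=1}^p\big(a_l(t-t_l)_+^{\alpha_l}+a_l'(t-t_l)_-^{\alpha_l}\big)$$

*is exceptional for all real $a_l,a_l'$. In particular, the cube root is exceptional.*

#### 2.2.3. Smooth sigmoids

Neither direction of Stinchcombe's conjecture holds.

**Theorem 2.4.** *There are bounded, strictly increasing $C^\infty$ functions $g$ of each of the following kinds.*

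*(a) $A_g=\mathbb R$, and SLFF networks based on $g$ are dense with limited weights.*

*(b) $A_g$ has at most four points and $g$ is not a polynomial on any interval, yet SLFF networks based on $g$ are not dense with limited weights. Moreover, $g$ is not exceptional in any interval of length $2$.*

In (b), the failure comes from the way distant parts of $g$ fit together. By Theorem 3.2 below, it is invisible on small input domains.

## 3. Limited weights in many dimensions

The characterization does not depend on the dimension.

**Theorem 3.1.** *For every $n\ge1$, SLFF networks based on $g$ are dense in $C(\mathbb R^n)$ with limited weights if and only if $g$ is not exceptional.*

Thus, if $g$ is not exceptional, an i.i.d. sequence of hidden units almost surely has dense span whenever the support of the weight distribution has an interior point.

When the inputs lie in a known region and the weights lie near a known value, only the part of $g$ that the network uses matters.

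**Theorem 3.2.** *Let $V\subset\mathbb R^n$ be non-empty, open and convex, and let $w_0\ne0$. Then $S_g^n(\mathcal O)$ is dense in $C(V)$ for every neighborhood $\mathcal O$ of $(w_0,b_0)$ if and only if $g$ is not exceptional in the interval $\{w_0\cdot x+b_0:x\in V\}$.*

Derivatives require no further condition.

**Corollary 3.3.** *If $g$ is $m$ times continuously differentiable and not exceptional, then $S^n_g(\mathcal O)$ is dense in $C^m(\mathbb R^n)$ for every non-empty open $\mathcal O$.*

## 4. Inner functions and compositions

### 4.1. Infinite dimensional inputs

A subset of a vector space is **finitely open** if it meets every finite dimensional subspace in a relatively open set.

**Theorem 4.1.** *Let $K$ be a compact Hausdorff space, let $\mathcal A\subset C(K)$ be a vector space that contains the constants and separates points, and let $\mathcal B\subset\mathcal A$ be finitely open. Suppose that some $a_0\in\mathcal B$ takes its values in an open interval in which $g$ is not exceptional. Then $\operatorname{span}(g\circ\mathcal B)$ is dense in $C(K)$.*

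For example, $K$ may be a compact subset of a Banach space and $\mathcal B$ any ball of continuous affine functionals.

### 4.2. Networks with many nonlinear layers

Fix a fully connected architecture on $\mathbb R^n$ with $k\ge1$ hidden layers, the last consisting of one unit. Let $F_\theta$ be the output of that unit, where $\theta$ lists all weights and biases.

**Corollary 4.2.** *If $g$ is not exceptional, then $\operatorname{span}\{F_\theta:\theta\in\Theta\}$ is dense in $C(\mathbb R^n)$ for every non-empty open set $\Theta$.*

## 5. Previous literature and what is new

Stinchcombe and White (1990) studied bounded sets of weights containing the origin. Hornik (1993) showed that weights near the origin suffice if the biases range over an interval on which $g$ is not a polynomial. With unrestricted biases, the question belongs to the theory of mean-periodic functions; Pinkus (1999) surveys both cases.

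For arbitrary open sets of weights and biases, the closest results are those for analytic $g$ in Stinchcombe and White (1998) and Stinchcombe (1999, Theorems 2.3 and 3.3), which followed Bierens' (1990) work on the exponential. In the testing literature, the resulting families are called generically comprehensively revealing. Theorem 3.1 identifies all continuous activation functions that generate such families. I know of no earlier characterization without a regularity assumption and no earlier resolution of the conjecture. Recent work on non-compact domains (van Nuland, 2024) and non-Euclidean inputs (Ismailov, 2026) addresses different questions. Theorem 4.1 is a counterpart, for general $g$, of the remarks on analytic $g$ in Stinchcombe (1999, Section 5.6).

Theorem 2.1′ also says which continuous signals have a wavelet transform, with some non-zero compactly supported wavelet, that vanishes on an open subset of the time-scale plane. Bui and Laugesen (2011) treat transforms that vanish everywhere.

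Several ingredients are borrowed. The dual space approach is Cybenko's (1989). Splitting a convolution into parts carried by two half-lines is standard for mean-periodic functions (Kahane, 1959). Cauchy integrals along a family of lines are familiar in tomography (e.g. Novikov, 2002), as is a link between edges of supports and analyticity (Boman and Quinto, 1987). The construction of annihilators uses classical methods for Riemann–Hilbert problems (Vekua, 1967), and for a single power $|t|^\alpha$ the relevant integral identities go back to Carleman (1922). The main new point is the converse, Lemmas A and B: every smooth annihilator comes from such a problem in finitely many unknown functions.

## 6. Proofs

Boundary values of a holomorphic function $f$ are limits of $f(\cdot+iy)$ in $L^2_{\rm loc}$ as $y\downarrow0$, and identities between them hold almost everywhere. Let $H^2$ be the Hardy space of $\mathbb H$. Three standard facts are used (for the Hardy space, see Garnett, 1981).

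* **(F1)** For real $u\in L^2(\mathbb R)$, $\mathcal Cu$ lies in $H^2$ with norm at most $2\|u\|_2$. It converges in $L^2(\mathbb R)$ to boundary values with imaginary part $u$.
* **(F2)** Suppose $f$ and $f^*$ are holomorphic just above an open interval $J$ and have boundary values with $\bar f=f^*$ on $J$. Then $f$ continues across $J$, by Morera's theorem. In particular, $f$ continues across $J$ if $\operatorname{Im}f$ is zero, or merely analytic, on $J$. A function on $\mathbb H$ whose boundary values vanish on an interval is zero.
* **(F3)** The product of two functions in $H^2$ has integral zero over $\mathbb R$.

### 6.1. Separation of variables

**Lemma A.** *Let $m_1,\dots,m_q$ be smooth functions supported in $[0,L]$, and let $g_1,\dots,g_q$ be continuous. Suppose that each function*

$$k_{jl}(s)=\int m_j(\sigma)g_l(\sigma+s)\,d\sigma$$

*is constant on $[-\eta,\eta]$. If $2(q-1)\eta>L$, then $\det[k_{jl}(0)]=0$.*

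**Proof of Lemma A.** Set each $g_l$ equal to zero outside $[-\eta,L+\eta]$. This does not change $k_{jl}$ on $[-\eta,\eta]$, and $k_{jl}$ is now supported in $[-L-\eta,L+\eta]$. Define matrices of Laplace transforms by

$$M^+_{jl}(\zeta)=\int_\eta^\infty k_{jl}'(s)e^{-\zeta s}ds,\qquad M^-_{jl}(\zeta)=\int_{-\infty}^{-\eta}k_{jl}'(s)e^{-\zeta s}ds .$$

Since $k_{jl}'$ vanishes on $[-\eta,\eta]$, the sum $M=M^++M^-$ is the matrix of full transforms. Since $k_{jl}'$ is the convolution of $-m_j'(-\,\cdot)$ with $g_l$, the matrix $M(\zeta)$ has rank at most one.

The function $\det M^+$ is the transform of a compactly supported function carried by $[q\eta,\infty)$. On the other hand, expand $\det M^+=\det(M-M^-)$ by rows. Terms with two or more rows from $M$ vanish. Every other term is the transform of a compactly supported function carried by $(-\infty,L+\eta-(q-1)\eta]$.

These two half-lines are disjoint, so $\det M^+\equiv0$. Finally, $M^+_{jl}(0)=-k_{jl}(\eta)=-k_{jl}(0)$. ∎

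**Lemma B.** *Let $0<\varepsilon<1$, and let the real function $\mu\in C_c^\infty(\mathbb R)$ satisfy*

$$\int\mu(x)g(wx+b)\,dx=0\qquad\text{for }|w-1|<\varepsilon,\ |b|<\varepsilon. \tag{1}$$

*Then, for some $r\ge0$, there are two linearly independent families $h_1,\dots,h_r$ and $G_1,\dots,G_r$ of holomorphic functions on $\mathbb H$ with boundary values on $\mathbb R$, such that the $G_k$ have polynomial growth and*

$$\operatorname{Im}\sum_{k=1}^r h_k(x)G_k(t)=\mu(x)g(t) \tag{2}$$

*almost everywhere on the strip $|x-t|<\varepsilon$.*

**Proof of Lemma B.** Differentiating translates of $\mu$ shows that $\mu'$ also satisfies (1).

*Step 1: a holomorphic kernel.* For $z=x+iy$ and $\tau=t+iv$ in $\mathbb H$, put

$$\Phi(z,\tau)=\frac1\pi\int\frac{\mu(x+ys)\,g(t+vs)}{s-i}\,ds .$$

The substitution $u=t+vs$ shows that $\Phi$ is smooth. Since $1+is=i(s-i)$,

$$\frac{\partial\Phi}{\partial\bar z}=\frac{i}{2\pi}\int\mu'(x+ys)g(t+vs)\,ds,\qquad \frac{\partial\Phi}{\partial\bar\tau}=-\frac yv\,\frac{\partial\Phi}{\partial\bar z}.$$

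The second identity follows by parts when $g$ is smooth, and by locally uniform approximation in general. If $\tau=wz+b$, then $t+vs=w(x+ys)+b$. So (1) for $\mu'$ shows that $\Phi$ is holomorphic on the connected open set

$$\Omega=\{(z,wz+b):z\in\mathbb H,\ |w-1|<\varepsilon,\ |b|<\varepsilon\}\subset\mathbb H^2 .$$

For increasing real affine maps $\alpha$ and $\beta$, the substitution $u=x+ys$ gives

$$\Phi(\alpha z,\beta z)=\mathcal C[(\mu\circ\alpha)(g\circ\beta)](z). \tag{3}$$

Write $\Phi_y(x,t)=\Phi(x+iy,t+iy)$. By (3), $\Phi_y(x,x+b)=\mathcal C[\mu\,g(\cdot+b)](x+iy)$. By (F1) and dominated convergence in $b$,

$$\Phi_y\to\Phi_0\ \text{ in }L^2(\{|x-t|<\varepsilon\}),\qquad\text{where }\operatorname{Im}\Phi_0(x,t)=\mu(x)g(t). \tag{4}$$

*Step 2: the kernel has finite rank.* Choose a neighborhood $\mathcal N$ of the identity among the increasing affine maps, and a number $R$, such that $\mu\circ\alpha$ is supported in $[-R,R]$ for all $\alpha\in\mathcal N$. For $\xi\in[-R-2,-R-1]$, let $d_s(u)=\xi+e^s(u-\xi)$ be the dilation about $\xi$. After shrinking $\mathcal N$, there is an $\eta>0$ such that $\beta d_s\alpha^{-1}$ is one of the affine maps allowed in (1) for all $\alpha,\beta\in\mathcal N$, all $|s|\le\eta$ and all such $\xi$.

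Put $L=\log(2R+2)$ and fix $q$ with $2(q-1)\eta>L$. Given $\alpha_1,\dots,\alpha_q,\beta_1,\dots,\beta_q\in\mathcal N$, set

$$m_j(\sigma)=\mu(\alpha_j(\xi+e^\sigma)),\qquad g_l(\sigma)=g(\beta_l(\xi+e^\sigma)).$$

The $m_j$ are supported in $[0,L]$. In the notation of Lemma A,

$$k_{jl}'(s)=-\int\mu'(u)\,g(\beta_ld_s\alpha_j^{-1}u)\,du=0\quad\text{for }|s|\le\eta,$$

and $k_{jl}(0)=\pi\,\mathcal C[(\mu\circ\alpha_j)(g\circ\beta_l)](\xi)$. Hence the determinant of these Cauchy transforms vanishes on $[-R-2,-R-1]$. It is holomorphic on $\mathbb C\setminus[-R,R]$, so it vanishes there. By (3),

$$\det[\Phi(\alpha_jz,\beta_lz)]_{j,l\le q}=0\qquad\text{for all }z\in\mathbb H. \tag{5}$$

*Step 3: a global factorization.* Each $z_0\in\mathbb H$ is the center of a disc $\Delta\subset\mathcal Nz_0$ with $\Delta\times\Delta\subset\Omega$. By (5), the functions $\Phi(z,\cdot)|_\Delta$, $z\in\Delta$, span a space of dimension $r<q$. Choosing a basis gives

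$$\Phi(z,\tau)=\sum_{k=1}^rh_k(z)G_k(\tau)=h(z)^{\mathsf T}G(\tau) \tag{6}$$

on $\Delta\times\Delta$, with both families holomorphic and linearly independent.

Linear independence of holomorphic functions persists on every open subset. Therefore the factorizations on two overlapping discs have the same $r$ and differ by a constant change of basis. It follows that $h$ and $G$ continue along every path in $\mathbb H$. By the monodromy theorem they extend to $\mathbb H$, and (6) holds on all of $\Omega$. If $r=0$, the lemma follows from (4), so assume $r\ge1$.

*Step 4: boundary values.* Choose smooth $\mathbb C^r$-valued functions $\phi,\psi$, compactly supported in $(-\varepsilon/2,\varepsilon/2)$, such that the matrices

$$X(z)=\int G(z+s)\phi(s)^{\mathsf T}ds,\qquad Y(z)=\int\psi(s)h(z+s)^{\mathsf T}ds$$

are invertible at $z=i$. Linear independence makes this possible. By (6),

$$Z(z):=Y(z)X(z)=\iint\psi(s)\,\Phi(z+s,z+s')\,\phi(s')^{\mathsf T}ds\,ds' .$$

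The matrix $Z_1:=YX'$ is given by the same formula with $-\phi'$ in place of $\phi$. By (4), $Z$ and $Z_1$ extend continuously to the closed half-plane. Since $\det Z\not\equiv0$, (F2) shows that $Z(x)$ is invertible for a dense set of real $x$.

Fix such an $x$. For small $y>0$,

$$\frac d{dy}X(x+iy)=i\,X(x+iy)\,(Z^{-1}Z_1)(x+iy).$$

The coefficient of this linear differential equation is continuous up to $y=0$. Hence $X(x+iy)$ has an invertible limit as $y\downarrow0$, and so does $Y=ZX^{-1}$. For $|t-x|<\varepsilon/2$,

$$G(t+iy)=Y(x+iy)^{-1}\int\psi(s)\Phi_y(x+s,t)\,ds,$$

$$h(t+iy)^{\mathsf T}=\int\Phi_y(t,x+s)\phi(s)^{\mathsf T}ds\;X(x+iy)^{-1}.$$

By (4), both converge in $L^2$ on this interval. These intervals cover $\mathbb R$, so $h$ and $G$ have boundary values, and (4) and (6) give (2).

*Step 5: growth.* Let $\vartheta=z\,d/dz$. For small real $s,s'$, (3) and (6) give

$$h(e^sz)^{\mathsf T}G(e^{s'}z)=\frac1\pi\int\frac{\mu(e^{s-s'}u)\,g(u)}{u-e^{s'}z}\,du .$$

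Differentiating in $s$ and $s'$ at zero shows that each $(\vartheta^jh)^{\mathsf T}\vartheta^lG$ extends holomorphically to a neighborhood of $z=\infty$.

Let $H$ be the matrix with rows $(\vartheta^jh)^{\mathsf T}$, $0\le j<r$. The vectors $H\vartheta^lG$, $l\ge0$, have entries in the ring of germs of holomorphic functions at $\infty$. This ring is Noetherian, so for some $m\ge1$ and some germs $a_l$,

$$H\Big(\vartheta^mG-\sum_{l<m}a_l\vartheta^lG\Big)=0 .$$

Now $\det H$ is the Wronskian of the $h_k$ in the variable $\log z$, so it is not identically zero. Hence $\vartheta^mG=\sum_{l<m}a_l\vartheta^lG$ for large $z\in\mathbb H$.

In the variable $\zeta=\log z$, this is a linear differential equation with bounded holomorphic coefficients on a right half-plane, and $G$ extends to that half-plane. Gronwall's inequality along the horizontal lines $0\le\operatorname{Im}\zeta\le\pi$ gives $|G|\le Ce^{N\operatorname{Re}\zeta}$. This is polynomial growth. ∎

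### 6.2. The dual characterization

**Proof of Theorem 2.1′, necessity.** Convolve a non-zero annihilator supported in $I$ with a sufficiently narrow mollifier. The result is a non-zero $\mu\in C_c^\infty(I)$ satisfying (1) for some $\varepsilon<1$. Apply Lemma B. If $r=0$, then $g$ vanishes near a point of $I$ and is exceptional in $I$.

Assume $r\ge1$. Let $\mathcal L$ be the complex span of the $G_k$, let $[a,c]$ be the convex hull of the support of $\mu$, and put $\gamma=\mathcal C(g1_{[a-1,c+1]})$.

Let $J$ be an open interval of length $\varepsilon$. For real $\psi\in L^2(J)$, put $G_\psi=\sum_k(\int\psi h_k)G_k$. By (2),

$$\operatorname{Im}G_\psi=\Big(\int\psi\mu\Big)\,g\quad\text{on }J. \tag{7}$$

By (F2), the $h_k$ are linearly independent on every subinterval $J'\subset J$. Hence the $G_\psi$ with $\psi$ supported in $J'$ span $\mathcal L$. This has two consequences.

First, suppose $\mu$ vanishes on a subinterval of $J$. Then $\mathcal L$ has a basis that is real on $J$. So every element of $\mathcal L$ continues across $J$, and $\mathcal L|_J$ is closed under taking imaginary parts. Thus all elements of $\mathcal L$ continue across $(-\infty,a]\cup[c,\infty)$. If $J$ contains $a$ or $c$, then $\int\psi\mu=1$ for some $\psi$, and (7) gives $g|_J\in\mathcal L|_J$.

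Second, let $J$ meet $[a,c]$. There is a basis $e_1,\dots,e_r$ of $\mathcal L$ with $\operatorname{Im}e_k=\lambda_kg$ on $J$ for real numbers $\lambda_k$. Let $\kappa_J$ be the complex linear functional with $\kappa_J(e_k)=\lambda_k$. Then, for every $f\in\mathcal L$,

$$f-\kappa_J(f)\gamma\ \text{ continues across }J,\qquad \bar f+2i\,\overline{\kappa_J(f)}\,g\in\mathcal L|_J . \tag{8}$$

Indeed, both statements hold for the $e_k$, by (F1) and (F2), and pass to linear combinations. If two such intervals overlap and their functionals differ, subtracting the second statements shows that $g$ agrees with an element of $\mathcal L$ on the overlap.

Choose $a=y_0<\dots<y_m=c$ and open intervals $J_l\supset[y_{l-1},y_l]$ of length $\varepsilon$. Take as nodes $a$, $c$, and those interior $y_l$ for which $\kappa_{J_l}\ne\kappa_{J_{l+1}}$. Near each node $x_j$, $g$ agrees with some $f_j\in\mathcal L$. This function is real there, so (E1) holds. The functional does not change between consecutive nodes, so (8) and the first consequence give (E2). Lemma B gives (E3). ∎

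**Proof of Theorem 2.1′, sufficiency.** Let $g$ be exceptional with nodes in $I$. If some $f_j$ is zero, the point mass at $x_j$ is an annihilator. So assume that no $f_j$ is zero, and let $\mathcal L$ be their complex span, of dimension $r$. The plan is to construct $h$ and $\mu$ satisfying (2).

By (E2), (E3) and (F1), every $f\in\mathcal L$ has boundary values, and $(z+i)^{-N}f\in H^2$ for a fixed large $N$. Since $g$ is analytic near the nodes, $\gamma$ and all elements of $\mathcal L$ continue across them. Choose $0<\delta<1/3$ so that the intervals $I_j=(x_j-3\delta,x_j+3\delta)$ are disjoint and lie in $I$, $g=f_j$ on $I_j$, and $\gamma$ and all elements of $\mathcal L$ continue across $I_j$. Let $J_0,\dots,J_{p+1}$ be the open $3\delta$-neighborhoods of

$$(-\infty,x_0],\ [x_0,x_1],\ \dots,\ [x_{p-1},x_p],\ [x_p,\infty).$$

Call a basis of $\mathcal L$ *adapted* to an interval if the imaginary parts of its members are real multiples of $g$ on that interval.

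*Step 1: adapted bases exist.* On $J_l$, each $f\in\mathcal L$ has the form $c\gamma+u$ with $u$ analytic, where $c=0$ for $l=0$ and $l=p+1$. By (F1),

$$\bar f+2i\bar c\,g=\bar c\gamma+\bar u\quad\text{on }J_l .$$

The right side is the boundary value of a function holomorphic just above $J_l$.

Suppose that $\bar f$ agrees with an element of $\mathcal L$ on one of the intervals $I_j\subset J_l$. Since $g=f_j$ there, so does the left side. By the identity theorem, the left side agrees with an element of $\mathcal L$ on all of $J_l$. If $J_l$ contains a second interval $I_{j'}$, it follows that $\bar f$ agrees with an element of $\mathcal L$ there too.

Start with $f=f_j$, which is real on $I_j$, and move outward in both directions. Since the $f_j$ span $\mathcal L$, the space $(\mathcal L+\mathbb Cg)|_{J_l}$ is closed under conjugation for every $l$. So is $\mathcal L$ itself on $J_0$, on $J_{p+1}$ and on each $I_j$.

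A space of functions closed under conjugation has a real basis. Thus $\mathcal L$ has a basis that is real on $J_l$ if $l\in\{0,p+1\}$ or $g\in\mathcal L|_{J_l}$. Otherwise, take a real basis $g,u_1,\dots,u_r$ of $(\mathcal L+\mathbb Cg)|_{J_l}$ and write $u_k=e_k+c_kg$ with $e_k\in\mathcal L$. The $e_k$ form a basis adapted to $J_l$.

*Step 2: the bases adapted to $I_j$ form a path connected set.* Take as reference a basis that is real on $I_j$ and begins with $f_j$. The adapted bases then correspond to the invertible complex matrices whose last $r-1$ rows are real. These rows range over the real $(r-1)\times r$ matrices of full rank, which form a connected manifold. Over it, the first row ranges in a fiber bundle whose fiber is the complement of a complex hyperplane, and this fiber is connected.

*Step 3: a continuous family of adapted bases.* Identify $\mathcal L$ with $\mathbb C^r$ through a basis $G_1,\dots,G_r$ that is real on $J_{p+1}$. Bases become the columns of invertible matrices. Let $E$ be a basis that is real on $J_0$, and put $T=E\bar E^{-1}$. Then $\bar T=T^{-1}$, and the elements that are real on $J_0$ are the solutions of $T\bar v=v$.

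Take a branch of the logarithm whose cut is a ray from the origin missing the spectrum of $T$. It satisfies $\log(1/\bar\zeta)=-\overline{\log\zeta}$, so $\overline{\log T}=-\log T$. Thus $D=(2\pi i)^{-1}\log T$ is a real matrix, and $e^{i\pi D}$ is a basis that is real on $J_0$. Define $z^D=\exp(D\log z)$ with $0\le\arg z\le\pi$. Subtracting a large even multiple of the identity from $D$ leaves $e^{i\pi D}$ unchanged and arranges that

$$\|(z+i)^D\|\le C|z+i|^{-N}\quad\text{on }\mathbb H. \tag{9}$$

Define a continuous map $U:\mathbb R\to GL_r(\mathbb C)$ as follows.

* For $x\ge x_p+\delta$, put $U(x)=\max(1,|x|)^D$.
* For $x\le x_0-\delta$, put $U(x)=e^{i\pi D}\max(1,|x|)^D$.
* On $[x_{l-1}+\delta,x_l-\delta]$, let $U$ be a fixed basis adapted to $J_l$.
* On $[x_j-\delta,x_j+\delta]$, join the two end values through bases adapted to $I_j$, using Step 2.

There is then a bounded measurable $\lambda:\mathbb R\to\mathbb R^r$, vanishing outside $(x_0-\delta,x_p+\delta)$, such that

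$$\operatorname{Im}\big[(U(x)a)^{\mathsf T}G(t)\big]=(\lambda(x)\cdot a)\,g(t)\qquad\text{for }a\in\mathbb R^r,\ |t-x|<\delta. \tag{10}$$

The excluded null set of $t$ does not depend on $x$ or $a$. Moreover, $W(x)=(x+i)^{-D}U(x)$ is continuous and invertible, and tends to the identity as $x\to\pm\infty$.

*Step 4: solving for $h$.* Consider the real linear map

$$\mathcal T:(H^2)^r\to L^2(\mathbb R;\mathbb R^r),\qquad \mathcal Tv=\operatorname{Im}(W^{-1}v).$$

Let $P$ be the orthogonal projection of $L^2$ onto $H^2$. For real $u$, (F1) gives

$$\mathcal TP(W\mathcal Cu)=u-\operatorname{Im}\big(W^{-1}(1-P)W\mathcal Cu\big).$$

The operator $(1-P)WP$ is compact (Hartman, 1958). Indeed, $W$ is a uniform limit of Laurent polynomials in $(x-i)/(x+i)$, and for these the operator has finite rank. So the range of $\mathcal T$ contains the range of a compact perturbation of the identity, and has finite codimension.

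The function $f_0$ is analytic on $J_0$ and real on $I_0$, hence real on $J_0$. So $U(x)^{-1}f_0$ is a non-zero real vector for $x\le x_0-\delta$. By finite codimension, there are a non-zero real $\rho\in L^2$, supported in $[x_0-2\delta,x_0-\delta]$, and a $v\in(H^2)^r$ with $\mathcal Tv=\rho\,U^{-1}f_0$.

Put $h=(z+i)^Dv$ and $a=\operatorname{Re}(W^{-1}v)$. On the real line,

$$h(x)=U(x)a(x)+i\rho(x)f_0 .$$

Define $\mu=\lambda\cdot a+\rho$. This is an $L^2$ function with compact support in $I$. It is non-zero because it equals $\rho$ to the left of $x_0-\delta$.

*Step 5: $\mu$ is an annihilator.* By (10), and because $f_0=g$ on $I_0$, identity (2) holds for $|t-x|<\delta$, outside fixed null sets of $x$ and of $t$. It also holds, with both sides zero, if $x<x_0-2\delta$ and $t\in J_0$, or if $x>x_p+2\delta$ and $t\in J_{p+1}$. For $(w,b)$ near $(1,0)$, every point $(x,wx+b)$ falls under one of these cases. Therefore

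$$\int\mu(x)g(wx+b)\,dx=\operatorname{Im}\sum_k\int h_k(x)G_k(wx+b)\,dx .$$

By (9), $(z+i)^Nh_k\in H^2$, and by the choice of $N$, $(z+i)^{-N}G_k(wz+b)\in H^2$. Each integral on the right vanishes by (F3). ∎

### 6.3. The denseness results

**Proof of Theorem 4.1.** Let $\nu$ be a Radon measure on $K$ orthogonal to $g\circ\mathcal B$. By the Hahn–Banach theorem, it is enough to show that $\nu=0$.

Fix $a\in\mathcal A$. For small $s$, the function $a_s=a_0+sa$ lies in $\mathcal B$ and takes its values in the given interval. Also $wa_s+b\in\mathcal B$ for $(w,b)$ near $(1,0)$. So the image of $\nu$ under $a_s$ is an annihilator, and it is zero by Theorem 2.1′.

In particular, $\int e^{a_0+sa}d\nu=0$ for small $s$, and by analyticity for all $s$. Thus $\nu$ is orthogonal to $e^a$ for every $a\in\mathcal A$. These functions span an algebra that is dense by the Stone–Weierstrass theorem. ∎

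**Proof of Theorem 3.2.** Let $I$ be the stated interval. If $g$ is not exceptional in $I$, apply Theorem 4.1 to each compact $K\subset V$, with $\mathcal A$ the affine functions and $\mathcal B$ the image of the interior of $\mathcal O$.

If $g$ is exceptional in $I$, it has a non-zero annihilator $\nu$ supported in some $[s_0,s_1]\subset I$. By convexity there is an affine map $\ell:[s_0,s_1]\to V$ with $w_0\cdot\ell(s)+b_0=s$. For $(w,b)$ near $(w_0,b_0)$, the map $s\mapsto w\cdot\ell(s)+b$ is affine and near the identity. So the image of $\nu$ under $\ell$ is a non-zero measure orthogonal to $S^n_g(\mathcal O)$ for a small neighborhood $\mathcal O$. ∎

**Proof of Theorems 2.1 and 3.1.** Every non-empty open $\mathcal O$ contains a point with $w_0\neq0$. Take $V=\mathbb R^n$ in Theorem 3.2. ∎

**Proof of Corollary 3.3.** A continuous functional on $C^m(\mathbb R^n)$ is a compactly supported distribution. Suppose it vanishes on $S_g^n(\mathcal O)$, and let $\mathcal O'$ be a ball with closure in $\mathcal O$. Its convolutions with narrow mollifiers are measures orthogonal to $S_g^n(\mathcal O')$. They vanish by Theorem 3.1, so the distribution vanishes. ∎

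**Proof of Corollary 4.2.** The case $k=1$ is Theorem 3.1. For $k\ge2$, assume that $\Theta$ is a product of open intervals. Write $F_\theta=g(a_\theta)$ with $a_\theta=\sum_jv_ju_j+c$, where the $u_j$ are the outputs of layer $k-1$.

Let $\nu$ be a compactly supported measure orthogonal to every $F_\theta$. Its image under $a_\theta$ is an annihilator, hence zero, so $\int a_\theta\,d\nu=0$. Varying $v_1$ gives $\int u_1\,d\nu=0$ for an open set of the parameters of $u_1$. By induction, $\nu=0$. ∎

### 6.4. The tests and examples

**Proof of Theorem 2.2.** Suppose $g$ is exceptional. By (E1), $g$ is analytic near $x_0$, which rules out (a). By (F2), $\gamma$ continues across $[x_0,x_p]\setminus A_g$. So $f_0$ continues across $\mathbb R\setminus A_g$, which rules out (b).

In case (c), $f_0=u/v$ on an interval near $x_0$, where $u$ and $v\not\equiv0$ are real analytic on $\mathbb R$. Then $vf_0=u$ just above the whole real axis, so the boundary values of $f_0$ are real. By (F2), (E3) and Liouville's theorem, $f_0$ is a polynomial. This contradicts (c). ∎

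**Proof of Theorem 2.3.** Discard any zero summands, and choose nodes with $x_{l-1}<t_l<x_l$. Each $f_j$ is a linear combination of the functions $(z-t_l)^{\alpha_l}$, so (E1) and (E3) hold.

Since $\alpha_l$ is not an integer, the $l$th summand of $g$ is the imaginary part of $\kappa_l(t-t_l)^{\alpha_l}$ for some complex $\kappa_l\ne0$. The imaginary part of $\gamma-\kappa_l(z-t_l)^{\alpha_l}$ is therefore analytic near $[x_{l-1},x_l]$. Now (F2) gives (E2). ∎

**Proof of Theorem 2.4.** For (a), take a smooth, nowhere analytic $\varphi$ with $|\varphi|\le1$, put $g(t)=\int_0^te^{-s^2}(2+\varphi(s))\,ds$, and apply Theorem 2.2(a).

For (b), let $\beta(t)=\exp(1/(t^2-1))$ on $(-1,1)$ and $\beta=0$ elsewhere. The function $\mathcal C\beta$ is smooth on the closed half-plane, and it and its derivative $\mathcal C\beta'$ are bounded. Put $f(z)=\mathcal C\beta(z)+\Lambda z$ with $\Lambda>\sup|\mathcal C\beta'|$, and let $u=\operatorname{Re}f$ on $\mathbb R$. Then $0<u'<2\Lambda$.

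Let $\chi=1$ on $[-3,3]$ and $\chi(t)=1-\exp(1/(9-t^2))$ elsewhere. This function is smooth, positive and integrable. Hence

$$g(t)=u(0)+\int_0^t\chi(s)u'(s)\,ds$$

is smooth, bounded, strictly increasing, and analytic off $\{\pm1,\pm3\}$.

Take the nodes $\pm2$ and $f_0=f_1=f$. Since $g=u$ on $[-3,3]$, the function $if-\gamma$ is real on $(-3,3)$ and continues across it. So $g$ is exceptional.

It remains to show that $g$ is not exceptional in any interval of length $2$, which also excludes polynomial pieces. The analytic pieces of $g$ continue to $\mathbb H$ as follows.

* From $(-1,1)$, the continuation is $f-i\exp(1/(z^2-1))$. It is unbounded near both $\pm1$.
* From $1<|t|<3$, it is $f$. It continues across neither of $\pm1$, because $\operatorname{Im}f=\beta$.
* From $|t|>3$, it has derivative $(1-\exp(1/(9-z^2)))f'(z)$, which is unbounded near both $\pm3$.

For any system of nodes, $f_0$ is one of these functions. By (E2), $x_p-x_0>2$. ∎

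The failure of denseness in (b) can also be checked without Theorem 2.1′. The arcsine distribution $\omega_s$ on $[-s,s]$ has mean zero, and its Hilbert transform vanishes on $(-s,s)$. For $1<s<3$ and $(w,b)$ near $(1,0)$, this gives $\int g(wx+b)\,d\omega_s(x)=\Lambda b$. Hence $\omega_2-\omega_{5/2}$ is a non-zero annihilator.
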